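\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax estimation of the overlap of many probability distributions with boundedly many crossover points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlap of two distributions extends to $K$ distributions in two ways, as the Bayes error and as the area common to all the densities.
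We determine the minimax rates for estimating both from $N$ labeled observations on the line, when the weighted densities are continuous and any two of them cross at most $s$ times.
For the Bayes error, the rate is $\sqrt{\lambda/(N\log\lambda)}$ up to absolute constants whenever $N\ge\lambda(\log 2\lambda)^5$, where $\lambda$ is the maximum length of a Davenport--Schinzel word of order $s$ on $K$ symbols.
The inverse Ackermann function thus appears in the rate already for $s=3$.
For the common area and each fixed $s$, the rate is $\min\{1/K,\sqrt{(\log K)/N}\}$.
Both rates are attained by rank statistics built from decision trees.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The overlap coefficient of two probability density functions (PDFs) is usually estimated by kernel smoothing \cite{schmid}.
Johno and Nakamoto \cite{johno} instead assumed that the number of crossover points is finite and known, and proved that the training error of a best split converges completely to the overlap.
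Some such assumption is needed before any rate can be guaranteed \cite{antos}.
Here we ask how accurately the overlap of $K$ distributions can be estimated when all that is known is a bound $s$ on the number of crossovers of each pair.

For continuous PDFs $f_1,\ldots,f_K$ on $\R$ with weights $\pi_1,\ldots,\pi_K$, there are two natural targets, which agree when $K=2$:
\begin{equation}\label{targets}
\rho=1-\int_{-\infty}^\infty\max_j\{\pi_jf_j(x)\}\,dx,\qquad
\omega=\int_{-\infty}^\infty\min_j\{\pi_jf_j(x)\}\,dx .
\end{equation}
The first is the Bayes error, and the second is the common area.
With equal weights, $K(1-\rho)$ is the underlap coefficient \cite{zhang} and $K\omega$ is the overlap coefficient of the $K$ PDFs.
We show that the two targets behave very differently as $K$ grows.

Let $\lambda=\lambda_s(K)$ be the Davenport--Schinzel function, and suppose that the sample size satisfies $N\ge\lambda(\log2\lambda)^5$.
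Then the minimax absolute error for $\rho$ is of order $\sqrt{\lambda/(N\log\lambda)}$, uniformly in $K$ and $s$ (Theorem~\ref{thm:rho}).
For $s=3$, this is
\[
\sqrt{\frac{K\,\alpha(K)}{N\log K}},
\]
where $\alpha$ is the inverse Ackermann function.
The estimator does not use $s$, and it satisfies an oracle inequality in which $K$ does not appear (Theorem~\ref{thm:oracle}).
The training error of a best split misses this rate.
For $\omega$ and fixed $s$, the minimax error is of order $\min\{1/K,\sqrt{(\log K)/N}\}$ for all $K$ and $N$ (Theorem~\ref{thm:omega}).
In this case there is no Ackermann factor, and a direct extension of the estimator in \cite{johno} is optimal.

The closest earlier results concern two distributions on a known finite set, where the $L_1$ distance can be estimated with a logarithmic gain over the plug-in rule \cite{valiant,jiao}.
That work uses approximation and moment matching, as in \cite{lepski,cai}, and so do we.
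The multiclass Bayes error has been estimated under smoothness assumptions for fixed $K$ \cite{noshad}.
In our setting the cells are unknown, the densities have no prescribed smoothness, and $K$ is unbounded.
For the unknown cells, we use the observation of \cite{dkn} that $m$ split points affect at most $m$ cells on each level of a dyadic tree.
The main difficulty is the dependence on $K$: for fixed $s$, even a loss of $\log\log K$ would hide the factor $\lambda_s(K)/K$.
We avoid any such loss by constructing a band-limited smoothing kernel whose moments in the supremum norm do not depend on the dimension (Proposition~\ref{prop:kernel}).
Squares of band-limited functions were used as kernels in \cite{yudin,nelson}, and our bound on their derivatives follows the idea in \cite{nelson}.

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:anal} contains the deterministic results, and Section~\ref{sec:numer} gives the estimators and the main theorems.
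Remaining questions are listed in Section~\ref{sec:conclusion}, and the main theorems are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}
Let $K\ge2$ and $s\ge1$ be integers, and put $[K]=\{1,\ldots,K\}$.
Throughout, $(X,Y)$ has a distribution $P$ on $\R\times[K]$ of the form
\[
P_j(B)=P(X\in B,\,Y=j)=\int_B g_j(x)\,dx,\qquad g_j=\pi_jf_j,
\]
where the $f_j$ are continuous PDFs and the weights $\pi_j\ge0$ sum to one.
Note that $\omega\le\min_j\pi_j\le1/K$.
The letters $c$ and $C$ denote positive absolute constants, and $C_s$ denotes a constant depending only on $s$.
Their values may change from line to line.
We write $x_+=\max\{x,0\}$.

\begin{definition}
We say that $g_j$ and $g_l$ {\em cross at most $s$ times} if there are no points $x_0<\cdots<x_{s+1}$ at which $g_j-g_l$ takes nonzero values of alternating sign.
Let $\cP_{K,s}$ be the set of all $P$ for which this holds for every pair $j,l$.
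Let $\cP_{K,s}^{=}$ be its subset with $\pi_1=\cdots=\pi_K=1/K$.
\end{definition}

If $g_j$ and $g_l$ coincide at only finitely many points, the condition means that they have at most $s$ crossover points in the sense of \cite{johno}.
We do not require this finiteness.

\begin{definition}
An {\em alternation} in a word is a subsequence $j,l,j,l,\ldots$ with $j\ne l$.
A word over $[K]$ is a {\em $(K,s)$-word} if adjacent letters are distinct and it has no alternation of length $s+2$.
The maximum length of a $(K,s)$-word is denoted by $\lambda_s(K)$.
\end{definition}

These words were introduced by Davenport and Schinzel \cite{ds}.
We have $\lambda_s(K)\ge K$, $\lambda_s(2)=s+1$, $\lambda_1(K)=K$, and $\lambda_2(K)=2K-1$.
By \cite{hart,ass,pettie},
\begin{equation}\label{lambda}
\lambda_3(K)\asymp K\alpha(K),\qquad
\lambda_4(K)\asymp K2^{\alpha(K)},\qquad
\lambda_5(K)\asymp K\alpha(K)2^{\alpha(K)}.
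\end{equation}
The only upper bound on $\lambda_s(K)$ used in our proofs is the following weak consequence of \cite{ass}:
\begin{equation}\label{weak}
\lambda_s(K)\le C_sK\sqrt{\log K}.
\end{equation}

\begin{definition}
For $\bs v=(v_1,\ldots,v_m)$ with $v_1\le\cdots\le v_m$, put $v_0=-\infty$, $v_{m+1}=\infty$, and $S_{\bs v,k}=(v_{k-1},v_k]\cap\R$.
These intervals form the {\em $(m+1)$-ary split} at $\bs v$.
Define
\[
M(B)=\max_jP_j(B),\qquad
\rho_m=1-\sup_{\bs v}\sum_{k=1}^{m+1}M(S_{\bs v,k}).
\]
Thus $\rho_m\ge\rho$ is the least misclassification impurity attainable with $m$ split points.
A {\em $(K,s)$-rule} is a function $h:\R\to[K]$ that equals $j_k$ on $S_{\bs v,k}$, for some $m\ge0$, some $\bs v$, and some $(K,s)$-word $j_1\cdots j_{m+1}$.
\end{definition}

\section{Analytical framework}
\label{sec:anal}
We begin with the classical relation between envelopes and $(K,s)$-words \cite{ds}.
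A proof is included because our densities may coincide on intervals.

\begin{proposition}\label{prop:envelope}
If $P\in\cP_{K,s}$, then there are $(K,s)$-rules $h^+$ and $h^-$ such that $g_{h^+(x)}(x)=\max_jg_j(x)$ and $g_{h^-(x)}(x)=\min_jg_j(x)$ for all $x$.
In particular, $\rho_m=\rho$ for $m=\lambda_s(K)-1$.
\end{proposition}

\begin{proof}
Each difference $g_j-g_l$ changes sign finitely often.
Hence there is a split $E_1,\ldots,E_r$ of $\R$ such that every difference is nonnegative or nonpositive throughout each $E_k$.
Then $g_j\ge g_l$ on $E_k$ if and only if $P_j(E_k)\ge P_l(E_k)$.
For each $k$, order the labels $j$ lexicographically by the vectors
\[
\bigl(P_j(E_k),P_j(E_{k-1}),\ldots,P_j(E_1),P_j(E_{k+1}),\ldots,P_j(E_r),j\bigr).
\]
Two labels are thereby ordered according to their latest strict comparison, or their next one if there has been none.
Their order therefore changes at most $s$ times as $k$ increases.
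Assign to $E_k$ the largest label in the $k$th order, and merge adjacent intervals with the same label.
An alternation of length $s+2$ would require $s+1$ changes of order, so the result $h^+$ is a $(K,s)$-rule.
The smallest labels give $h^-$.
\end{proof}

\begin{definition}
A {\em tree of depth $H$} is a sequence of splits $\cJ_0=\{\R\},\cJ_1,\ldots,\cJ_H$ in which each $J\in\cJ_\ell$ with $\ell<H$ is the union of two intervals $J',J''\in\cJ_{\ell+1}$.
The {\em gain} of such a node $J$ is
\[
\Gamma(J)=M(J')+M(J'')-M(J)\ge0 .
\]
This is the decrease in misclassification impurity obtained by splitting $J$.
A node is {\em cut} by $\bs v$ if it is not contained in any $S_{\bs v,k}$.
\end{definition}

\begin{proposition}\label{prop:tree}
Suppose that $P(X\in J)\le\eta$ for all $J\in\cJ_H$, and let $\bs v$ have $m$ entries.
Then at most $m$ nodes of each $\cJ_\ell$ are cut by $\bs v$, and for $0\le r\le H$,
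\begin{align}
\sum_{J\in\cJ_r}M(J)+\sum_{\ell=r}^{H-1}\sum_{J\in\cJ_\ell}\Gamma(J)&\le1-\rho,\label{all}\\
\sum_{J\in\cJ_r}M(J)+\sum_{\ell=r}^{H-1}\ \sum_{J\in\cJ_\ell\ \mathrm{cut}}\Gamma(J)&\ge\sum_{k=1}^{m+1}M(S_{\bs v,k})-m\eta.\label{cut}
\end{align}
\end{proposition}

\begin{proof}
Every cut node contains some $v_k$, which proves the first claim.
The left side of \eqref{all} telescopes to $\sum_{J\in\cJ_H}M(J)\le\int\max_jg_j$.

The parent of a cut node is cut.
Hence the left side of \eqref{cut} telescopes to the sum of $M(J)$ over a partition of $\R$ into uncut nodes and at most $m$ further nodes of $\cJ_H$.
Choose $j_k$ with $P_{j_k}(S_{\bs v,k})=M(S_{\bs v,k})$.
Each uncut node $J\subset S_{\bs v,k}$ satisfies $M(J)\ge P_{j_k}(J)$, and the other nodes have total probability at most $m\eta$.
\end{proof}

To estimate $M$ and $\Gamma$, we shall smooth them by a random perturbation with a band-limited density.
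If the coordinates were perturbed by independent copies of such a variable, the largest perturbation would grow with the number of classes.
The next proposition avoids this growth.
Let $\mathcal F$ denote the unitary Fourier transform.

\begin{proposition}\label{prop:kernel}
Let $d\ge1$, and let $p_1,\ldots,p_d>0$ satisfy $\sum_ip_i\le1$.
There is a real Schwartz function $\psi$ on $\R^d$ such that
\[
\int\psi(z)^2\,dz=1,\qquad
\int\|z\|_\infty^{16}\,\psi(z)^2\,dz\le C,\qquad
\mathcal F\psi(\xi)=0\quad\text{if}\quad\sum_ip_i\xi_i^2>C .
\]
The constant $C$ does not depend on $d$ or on the $p_i$.
\end{proposition}

\begin{proof}
Fix a smooth, real, even function $\varphi$ supported in $[-1,1]$ with $\|\varphi\|_2=1$, and put $a=\|\varphi'\|_2^2$.
Fix a smooth function $\chi:\R\to[0,1]$ that equals one on $[0,2a]$ and is supported in $[-a,3a]$.
With $Q(\xi)=\sum_ip_i\xi_i^2$, define $\psi_0$ by
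\[
\mathcal F\psi_0(\xi)=\chi(Q(\xi))\prod_{i=1}^d\mathcal F\varphi(\xi_i).
\]
This is a real, even Schwartz function, and so is $\psi_0$.
Under the probability density $\prod_i|\mathcal F\varphi(\xi_i)|^2$, the mean of $Q$ is at most $a$.
Markov's inequality therefore gives $\|\psi_0\|_2^2\ge1/2$.
It remains to bound the moment of $\psi_0$, after which $\psi=\psi_0/\|\psi_0\|_2$ has all the required properties.

Write $\chi(y)=\int\widetilde\chi(u)\mathrm e^{\mathrm iuy}\,du$, where $\widetilde\chi$ is a Schwartz function.
Define $\varphi_\tau$ by $\mathcal F\varphi_\tau(\xi)=\mathrm e^{\mathrm i\tau\xi^2}\mathcal F\varphi(\xi)$, so that $\|\varphi_\tau\|_2=1$.
Then $\psi_0$ is a superposition of product functions:
\begin{equation}\label{super}
\psi_0=\int\widetilde\chi(u)\,\Phi_u\,du,\qquad
\Phi_u(z)=\prod_{i=1}^d\varphi_{up_i}(z_i).
\end{equation}
Since $\varphi$ vanishes outside $[-1,1]$, Plancherel's theorem gives
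\[
\int_{|y|>1}y^{16}|\varphi_\tau(y)|^2\,dy
\le\bigl\|y^8(\varphi_\tau-\varphi)\bigr\|_2^2
=\bigl\|\partial_\xi^8\bigl[(\mathrm e^{\mathrm i\tau\xi^2}-1)\mathcal F\varphi\bigr]\bigr\|_2^2
\le C\tau^2(1+|\tau|)^{16}.
\]
In the last step, we used $|\mathrm e^{\mathrm i\tau\xi^2}-1|\le|\tau|\xi^2$ and the fact that every derivative of $\mathrm e^{\mathrm i\tau\xi^2}$ carries a factor $\tau$.
Now $\|z\|_\infty^{16}\le1+\sum_iz_i^{16}\mathbf 1\{|z_i|>1\}$, and hence
\[
\int\|z\|_\infty^{16}|\Phi_u(z)|^2\,dz
\le1+C(1+|u|)^{16}\sum_iu^2p_i^2\le C(1+|u|)^{18}.
\]
By \eqref{super} and Minkowski's inequality, the $L_2$ norm of $\|z\|_\infty^8\psi_0(z)$ is at most $C\int|\widetilde\chi(u)|(1+|u|)^9\,du\le C$.
\end{proof}

\section{Numerical framework}
\label{sec:numer}
Let $(X_1,Y_1),\ldots,(X_N,Y_N)$ be independent with distribution $P$.
By a {\em rank statistic} we mean a function of the word obtained by listing the $Y_i$ in increasing order of the $X_i$.
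Our estimator of $\rho$ applies the following proposition at the nodes of a tree.

\begin{proposition}\label{prop:poisson}
Let $n,b,\sigma>0$, and let $q_1,\ldots,q_d>0$ satisfy $\sum_iq_i\le n\sigma^2$.
There is a random vector $Z\in\R^d$ with a density and with $\E\|Z\|_\infty^{16}\le C(\sigma/b)^{16}$ that has the following property.
For every $F:\R^d\to\R$ that is $4$-Lipschitz in the supremum norm, there is a function $\wh F$ such that
\begin{align*}
\E\,\wh F(U)&=\E\,F(x+Z),\\
\Var\,\wh F(U)&\le16\sigma^2\bigl[\PP(\nabla F(x+Z)\ne0)+\mathrm e^{b^2}-1\bigr]
\end{align*}
whenever $U_1,\ldots,U_d$ are independent Poisson variables with means $nx_i$ and $0\le x_i\le q_i$.
\end{proposition}

\begin{proof}
Replacing $x,q,\sigma,Z,F$ by $nx,nq,n\sigma,nZ,nF(\cdot/n)$, we may assume that $n=1$.
Apply Proposition~\ref{prop:kernel} with $p_i=q_i/\sigma^2$.
Dilate $\psi$ by a factor $C\sigma/b$, keeping its $L_2$ norm, so that $\mathcal F\psi$ is supported in $\{\sum_iq_i\xi_i^2\le b^2/4\}$.
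Let $Z$ have density $\psi^2$, and put $\Psi(x)=\E\,F(x+Z)$.

For a function $f$ on $\R^d$, write
\[
|\nabla^kf|^2=\sum_{i_1,\ldots,i_k}q_{i_1}\cdots q_{i_k}(\partial_{i_1}\cdots\partial_{i_k}f)^2 .
\]
Plancherel's theorem gives $\int|\nabla^k\psi|^2\le(b/2)^{2k}$.
By the Leibniz rule and the Cauchy--Schwarz inequality,
\[
\int|\nabla^k(\psi^2)|\le\sum_{l=0}^k\binom kl\int|\nabla^l\psi|\,|\nabla^{k-l}\psi|\le b^k .
\]
Almost everywhere, $\sum_i|\partial_iF|\le4$, and hence $|\nabla F|\le4\sigma$.
In differentiating $\Psi$, we place one derivative on $F$ and the others on $\psi^2$.
This yields
\begin{equation}\label{deriv}
|\nabla\Psi(x)|\le4\sigma\,\PP(\nabla F(x+Z)\ne0),\qquad
|\nabla^k\Psi(x)|\le4\sigma b^{k-1}\quad(k\ge1).
\end{equation}

Define $\wh F$ by the finite sum
\[
\wh F(U)=\Bigl[\prod_i(1+\partial_i)^{U_i}\Psi\Bigr](0).
\]
Using multi-indices $\gamma$, expand $\prod_i(1+z_i)^{U_i}\mathrm e^{-x_iz_i}=\sum_\gamma D_\gamma(U)z^\gamma/\gamma!$.
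The product of two such generating functions, at $z$ and $z'$, has expectation $\exp(\sum_ix_iz_iz_i')$.
Hence the Charlier polynomials $D_\gamma$ are orthogonal, with $D_0=1$ and $\E\,D_\gamma^2=\gamma!\,x^\gamma$.
Expanding each derivative of $\Psi$ at $0$ in its Taylor series about $x$, we obtain
\[
\wh F(U)=\sum_\gamma D_\gamma(U)\,\partial^\gamma\Psi(x)/\gamma! .
\]
By \eqref{deriv}, the derivatives of $\Psi$ grow at most exponentially in their order, uniformly on $\R^d$.
This justifies the expansion and the rearrangement, and shows that the series also converges in $L_2$.
Therefore $\E\,\wh F(U)=\Psi(x)$ and
\[
\Var\,\wh F(U)=\sum_{\gamma\ne0}\frac{x^\gamma(\partial^\gamma\Psi(x))^2}{\gamma!}\le\sum_{k\ge1}\frac{|\nabla^k\Psi(x)|^2}{k!}.
\]
The variance bound follows from \eqref{deriv}.
\end{proof}

\begin{definition}\label{def:rho}
Put $\kappa=48(\log N)/N$ for $N\ge2$.
If $\kappa>1$, set $\wh\rho_N=0$.
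Otherwise, let $H$ be the largest integer with $2^{-H}\ge\kappa$, and proceed as follows.
\begin{enumerate}
\item Let $\wh P$ be the empirical distribution of the first $N_1=\lfloor N/2\rfloor$ observations.
For $0\le\ell\le H$, let $\cJ_\ell$ be the split at their order statistics of ranks $\lfloor iN_12^{-\ell}\rfloor$, $0<i<2^\ell$.
For each node $J$, retain the labels in $T_J=\{j\mid\wh P_j(J)\ge\kappa\}$.

\item Draw an independent Poisson variable $N_2$ with mean $n=N/4$, and use the next $N_2$ observations for all counts below.
If $N_2>N-N_1$, output $0$.

\item For $0\le r\le H$, $\ell\ge0$, and $k\ge0$, put
\[
\sigma_\ell^2=\frac{48}{2^\ell N},\qquad
\beta_r^2=\frac{r+1}{6},\qquad
t_{r,k}=2^{-k/8}\,\frac{\sigma_r}{\beta_r},\qquad
\epsilon_r=2^rt_{r,0}.
\]
Below, every coordinate associated with a node $J$ and a label $j$ is given the bound $q=3\wh P_j(J)$.
The estimates at $J$ are set to $0$ if $T_J$ is empty.

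\item For $J\in\cJ_r$, let $\wh M_r(J)$ be the estimate from Proposition~\ref{prop:poisson} with $x=(P_j(J))_{j\in T_J}$, $F(x)=\max_jx_j$, $\sigma=\sigma_r$, and $b=\beta_r$.

\item For $J\in\cJ_{r+k}$ with $r+k<H$, let $\wh\Gamma_r(J)$ be the estimate from Proposition~\ref{prop:poisson} with $x=(x_j',x_j'')_{j\in T_J}=(P_j(J'),P_j(J''))_{j\in T_J}$, $\sigma=\sigma_{r+k}$, $b=2^{-k/4}\beta_r$, and
\[
F=(G-2t_{r,k}-6\kappa)_+,\qquad
G(x)=\max_jx_j'+\max_jx_j''-\max_j(x_j'+x_j'').
\]

\item With a sufficiently large absolute constant $C_*$, put
\[
\wh A_r=\sum_{J\in\cJ_r}\wh M_r(J)+\sum_{\ell=r}^{H-1}\sum_{J\in\cJ_\ell}\wh\Gamma_r(J),\qquad
\wh A=\max_{0\le r\le H}\bigl\{\wh A_r-C_*\epsilon_r\bigr\}.
\]
Output the point of $[0,1]$ nearest to $1-\wh A$.
\end{enumerate}
We define $\wh\rho_N$ as the average of the output over $N_2$ and over all $N!$ orderings of the observations.
\end{definition}

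\begin{definition}
Define
\[
\wh\omega_{s,N}=\min_h\frac{\#\{i\mid Y_i=h(X_i)\}}{N},
\]
where $h$ ranges over the $(K,s)$-rules.
For $K=2$, this is the estimator of \cite{johno} with $s$ split points.
\end{definition}

Both estimators are rank statistics.
For a parameter $T$ and a class $\cP$, let $R_N(T;\cP)=\inf_{\wh T}\sup_{P\in\cP}\E|\wh T-T(P)|$, where the infimum is over all estimators, whether or not they are rank statistics.

\begin{theorem}\label{thm:oracle}
For every $K\ge2$, every $P$ as in Section~\ref{sec:prelim}, every $N\ge2$, and every integer $m\ge1$,
\[
\E\,|\wh\rho_N-\rho|\le C\left(\rho_m-\rho+\sqrt{\frac{m}{N\log2m}}+\frac{m(\log N)^2}{N}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:rho}
Let $K\ge2$, $s\ge1$, and $\lambda=\lambda_s(K)$.
If $N\ge\lambda(\log2\lambda)^5$, then
\[
c\sqrt{\frac{\lambda}{N\log\lambda}}\le R_N(\rho;\cP^=_{K,s})\le\sup_{P\in\cP_{K,s}}\E\,|\wh\rho_N-\rho|\le C\sqrt{\frac{\lambda}{N\log\lambda}} .
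\]
\end{theorem}

\begin{theorem}\label{thm:omega}
Let $K\ge2$, $s\ge1$, $N\ge1$, and $r_{K,N}=\min\{1/K,\sqrt{(\log K)/N}\}$.
Then
\[
c\,r_{K,N}\le R_N(\omega;\cP^=_{K,s})\le\sup_{P\in\cP_{K,s}}\E\,|\wh\omega_{s,N}-\omega|\le C_s\,r_{K,N}.
\]
\end{theorem}

The upper bounds are proved in Appendix~\ref{AppA}, and the lower bounds in Appendix~\ref{AppB}.
In both problems, knowing that the weights are equal does not improve the rate.

\begin{remark}
Combining Theorem~\ref{thm:rho} with \eqref{lambda} gives the rates for $s=3,4,5$ explicitly.
The function $\lambda_s(K)$ is absent from Theorem~\ref{thm:omega} for the following reason.
All $K$ densities can be nearly minimal at once, and the cost $K\log K$ of identifying the labels then dominates the cost $\lambda_s(K)$ of locating the split points.
\end{remark}

\begin{remark}
For $\rho$, the direct extension of \cite{johno} is the least training error of a $\lambda$-ary split.
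Suppose that $g_1=g_2$, the other $g_j$ vanish, and $N\ge\lambda$.
In each of $\lambda$ equiprobable intervals, the counts of the two labels differ by at least $c\sqrt{N/\lambda}$ in expectation, by a comparison of second and fourth moments.
The least training error therefore has bias at least $c\sqrt{\lambda/N}$ in absolute value.
This exceeds the rate in Theorem~\ref{thm:rho} by a factor of order $\sqrt{\log\lambda}$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have determined how accurately the overlap of $K$ distributions can be estimated from a bound on their pairwise crossovers.
For $N\ge\lambda(\log2\lambda)^5$, the rate for the Bayes error is governed by the Davenport--Schinzel function.
For fixed $s$, the rate for the common area is governed by the uncertainty in the labels.
Three questions are left open.
\begin{enumerate}
\item Theorem~\ref{thm:rho} does not cover smaller samples.
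We do not know whether its rate persists down to $N\asymp\lambda/\log\lambda$, which for fixed $s$ would mean fewer observations than classes.
\item The upper bound in Theorem~\ref{thm:omega} is not uniform in $s$, and we have not determined the rate for $\omega$ when $s$ grows with $K$.
\item The estimators were designed for their rates.
We have not optimized the constants, given efficient algorithms, or run simulations.
\end{enumerate}

\appendix
\section{Additional proofs: upper bounds}\label{AppA}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume that $\kappa\le1$ and $m\le2^H$, because otherwise the right side is at least one for a suitable $C$.
By Jensen's inequality, it suffices to bound the error of the output before averaging.
Since $\PP(N_2>N-N_1)\le4/N$, we may analyze the output as if $N_2$ further observations were always available.

\emph{Step 1: the first half of the sample.}
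The sets $J\times\{j\}$ and $J\times[K]$, with $J$ an interval, pick out at most $(N+1)^2$ subsets of any $2N_1$ points, whatever $K$ is.
By the relative deviation inequality of Vapnik and Chervonenkis \cite{anthony}, the probability that one of these sets $B$ satisfies $P(B)-\wh P(B)>\sqrt{\kappa P(B)}$ is at most
\[
4(N+1)^2\mathrm e^{-N_1\kappa/4}\le9/N^2 .
\]
Outside this event, $P(B)\le2\wh P(B)+\kappa$ for all such $B$.
We condition on a first half with this property, and all expectations below are conditional.

For $J\in\cJ_\ell$, we have $\wh P(X\in J)\le2^{-\ell}+1/N_1\le2^{1-\ell}$.
Hence the nodes of $\cJ_H$ have probability at most $10\kappa$, and
\[
P_j(J)\le3\wh P_j(J)\quad(j\in T_J),\qquad P_j(J)\le3\kappa\quad(j\notin T_J).
\]
The bounds $q$ at a node of $\cJ_\ell$ sum to at most $12\cdot2^{-\ell}=n\sigma_\ell^2$, so Proposition~\ref{prop:poisson} applies.
Estimates at distinct nodes of the same level are independent.

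\emph{Step 2: a single node.}
Note that $\mathrm e^{\beta_r^2}\le C2^{r/4}$.
Discarding the labels outside $T_J$ lowers each maximum by at most $3\kappa$.
Thus, for $J\in\cJ_r$,
\begin{equation}\label{Mnode}
-Ct_{r,0}-3\kappa\le\E\,\wh M_r(J)-M(J)\le Ct_{r,0},\qquad
\Var\,\wh M_r(J)\le C2^{r/4}\sigma_r^2 .
\end{equation}

Next let $J\in\cJ_{r+k}$ with $r+k<H$.
Put $t=t_{r,k}$ and $V=4\|Z\|_\infty$, where $Z$ is the perturbation used for $\wh\Gamma_r(J)$.
The function $G$ is $4$-Lipschitz and $|G(x)-\Gamma(J)|\le6\kappa$, so
\begin{equation}\label{Gclose}
|G(x+Z)-\Gamma(J)|\le V+6\kappa .
\end{equation}
Here $\sigma/b=2^{-k/8}t$, and hence $\E\,V^{16}\le C4^{-k}t^{16}$.
It follows that $\E\,V\le Ct$, $\PP(V\ge t)\le C4^{-k}$, and $\E(V-t)_+\le C4^{-k}t$.
By \eqref{Gclose},
\begin{equation}\label{Gmean}
\bigl(\Gamma(J)-Ct-12\kappa\bigr)_+\le\E\,\wh\Gamma_r(J)\le\Gamma(J)+C4^{-k}t .
\end{equation}
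If $\Gamma(J)\le t$ and $V<t$, then $F$ vanishes in a neighborhood of $x+Z$.
Moreover, $\mathrm e^{b^2}-1\le2^{-k/2}(\mathrm e^{\beta_r^2}-1)$ by convexity.
Therefore
\begin{equation}\label{Gvar}
\Var\,\wh\Gamma_r(J)\le C\sigma_{r+k}^2\bigl(\mathbf 1\{\Gamma(J)>t_{r,k}\}+2^{r/4-k/2}\bigr).
\end{equation}

\emph{Step 3: the mean of $\wh A_r$.}
Put $A=1-\rho$.
Level $r+k$ has $2^{r+k}$ nodes.
Summing the upper bounds in \eqref{Mnode} and \eqref{Gmean} and using \eqref{all}, we obtain
\begin{equation}\label{meanup}
\E\,\wh A_r\le A+C_1\epsilon_r\qquad(0\le r\le H)
\end{equation}
with an absolute constant $C_1$.
We take $C_*=C_1+1$.

Choose $\bs v$ with $m$ entries such that $\sum_kM(S_{\bs v,k})\ge1-\rho_m-\kappa$, and put $\Delta=\rho_m-\rho+11m\kappa$.
The right side of \eqref{cut} is then at least $A-\Delta$.
Let $r_*\le H$ satisfy $m\le2^{r_*}<2m$, so that
\begin{equation}\label{epsstar}
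\epsilon_{r_*}\asymp\sqrt{m/(N\log2m)} .
\end{equation}
Every $\wh\Gamma_{r_*}(J)$ has nonnegative mean, and at most $m$ nodes of each level are cut.
Since $m\sum_kt_{r_*,k}\le C\epsilon_{r_*}$, the lower bounds in \eqref{Mnode} and \eqref{Gmean} give
\begin{equation}\label{meanlow}
\E\,\wh A_{r_*}\ge A-\Delta-C\epsilon_{r_*}-Cm(H+1)\kappa .
\end{equation}

\emph{Step 4: the variance of $\wh A_r$.}
Subtracting \eqref{cut} from \eqref{all} with $r=0$ shows that the uncut nodes have total gain at most $\Delta$.
Hence, on level $\ell=r+k$, at most $\min\{2^\ell,m\}+\Delta/t_{r,k}$ nodes have gain exceeding $t_{r,k}$.
Also,
\[
\sigma_{r+k}^2/t_{r,k}=2^{-7k/8}\sigma_r\beta_r\le C2^{-7k/8-r/4}N^{-1/2}.
\]
Using \eqref{Mnode} and \eqref{Gvar}, we add variances within each level and standard deviations across levels.
This gives $(\Var\,\wh A_r)^{1/2}\le u_r+w_r$, where
\[
u_r=\frac{C}{\sqrt N}\sum_{\ell\ge r}\min\{1,m2^{-\ell}\}^{1/2}+C2^{-r/8}\Bigl(\frac{\Delta}{\sqrt N}\Bigr)^{1/2},\qquad
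w_r=\frac{C2^{r/8}}{\sqrt N}.
\]
Since $\epsilon_r\asymp2^{r/2}/\sqrt{(r+1)N}$, we have $w_r\le C\epsilon_r$ and
\begin{equation}\label{sums}
\sum_ru_r\le C\Bigl(\frac{(\log2m)^2}{\sqrt N}+\Delta\Bigr)\le C(\epsilon_{r_*}+\Delta),\qquad
\sum_r\frac{w_r^2}{\epsilon_r}\le\frac{C}{\sqrt N}.
\end{equation}

\emph{Step 5: the maximum over $r$.}
A centered random variable $W$ with standard deviation at most $u+w$ satisfies
\[
\E(W-\epsilon)_+\le\min\Bigl\{u+w,\frac{(u+w)^2}{4\epsilon}\Bigr\}\le2u+\frac{w^2}{\epsilon}.
\]
By \eqref{meanup} and \eqref{sums},
\[
\E(\wh A-A)_+\le\sum_r\E\bigl(\wh A_r-\E\,\wh A_r-\epsilon_r\bigr)_+\le C(\epsilon_{r_*}+\Delta).
\]
On the other hand, $\wh A\ge\wh A_{r_*}-C_*\epsilon_{r_*}$, so \eqref{meanlow} and Step 4 give
\[
\E(A-\wh A)_+\le C\bigl(\epsilon_{r_*}+\Delta+m(H+1)\kappa\bigr).
\]
The theorem follows from \eqref{epsstar} and $H+1\le C\log N$.
\end{proof}

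\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rho}]
Apply Theorem~\ref{thm:oracle} with $m=\lambda-1$.
By Proposition~\ref{prop:envelope}, $\rho_m=\rho$.
The condition $N\ge\lambda(\log2\lambda)^5$ implies $\lambda\log\lambda\le CN/(\log N)^4$.
Hence the last term in Theorem~\ref{thm:oracle} is at most $C\sqrt{\lambda/(N\log\lambda)}$.
\end{proof}

For $\omega$, we need to count the $(K,s)$-words.
The obvious bound, of order $K^{\lambda_s(K)}$, is too large when $s\ge3$.
We use the standard division into local and global symbols (see \cite{ass,pettie}).

\begin{lemma}\label{lem:count}
The number of $(K,s)$-words is at most $\exp(C_sK\log K)$.
\end{lemma}

\begin{proof}
Consider words on at most $K$ symbols that have no alternation of length $s+2$ and are divided into $2^r$ consecutive blocks.
Adjacent letters may be equal, and $s=0$ is allowed.
Let $E_s(K,r)$ be the largest possible number of pairs (symbol, block) in which the symbol occurs in the block.
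We claim that
\begin{equation}\label{incidence}
E_s(K,r)\le2^sK+2^r(r+1)^s .
\end{equation}
This is clear if $r=0$, and also if $s=0$, when only one symbol can occur.
Otherwise, divide the blocks into two halves.
Suppose that $K_1$ symbols occur only in the first half, $K_2$ only in the second, and $K_3$ in both.
Symbols of the third kind form no alternation of length $s+1$ within either half, since it could be extended in the other half.
The number of pairs is therefore at most
\[
E_s(K_1,r-1)+E_s(K_2,r-1)+2E_{s-1}(K_3,r-1)\le2^sK+2^r(r^s+r^{s-1})
\]
by induction, which proves \eqref{incidence}.

We may assume that $K$ is large in terms of $s$.
Let $2^r$ be the largest power of two not exceeding $K/(\log K)^s$, and put $\lambda=\lambda_s(K)$.
Divide a $(K,s)$-word, in a way determined by its length, into $2^r$ blocks of length at most $D=\lceil\lambda/2^r\rceil$.
By \eqref{weak}, $D\le C_s(\log K)^{s+1}$.
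By \eqref{incidence}, the set of pairs has at most $C_sK$ elements out of at most $K^2$, so it can be chosen in at most $\exp(C_sK\log K)$ ways.
Given this set and the length, there are at most $D$ choices for each letter.
Finally, $\lambda D^\lambda\le\exp(C_sK\log K)$ by \eqref{weak}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:omega}]
Constant rules are allowed, so both $\wh\omega_{s,N}$ and $\omega$ lie in $[0,1/K]$.
We may therefore assume that $N\ge K^2\log K$.
The rule $h^-$ of Proposition~\ref{prop:envelope} satisfies $P(Y=h^-(X))=\omega$, and hence $\E(\wh\omega_{s,N}-\omega)_+\le\sqrt{\omega/N}$.

For the other direction, assume that $\omega>0$ and put $g=\min_jg_j$.
Independently for each $i$, keep the observation $(X_i,Y_i)$ with probability $g(X_i)/g_{Y_i}(X_i)$.
The kept observations of every label then have the same density $g$.
Let $\widetilde P(h)$ be $1/N$ times the number of kept observations with $Y_i=h(X_i)$.
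Then $\E\,\widetilde P(h)=\omega$ for every $h$, and
\[
\omega-\wh\omega_{s,N}\le\sup_h|\widetilde P(h)-\omega| .
\]

Divide $\R$ into $\lambda=\lambda_s(K)$ intervals, over each of which $g$ has integral $\omega/\lambda$.
The {\em type} of a rule consists of its word and the intervals that contain its split points.
Each word has at most $4^\lambda$ types.
By Lemma~\ref{lem:count} and \eqref{weak}, there are at most $\mathrm e^\Lambda$ types, where $\lambda\le\Lambda\le C_sK\log K$.

Fix a type, and let $W$ be the supremum of $|\widetilde P(h)-\omega|$ over the rules of this type.
Let $h_0$ be obtained by moving every split point to the left end of its interval.
Then $\widetilde P(h)-\widetilde P(h_0)$ is a signed sum of at most $2\lambda$ terms.
Each term is the centered empirical mass of the kept observations with one fixed label in an initial segment of one fixed interval.
Its supremum over the segment has mean at most $C\sqrt{\omega/(\lambda N)}$, as follows by conditioning on the count in the whole interval and applying the Dvoretzky--Kiefer--Wolfowitz inequality.
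Since $\E|\widetilde P(h_0)-\omega|\le\sqrt{\omega/N}$, we obtain $\E\,W\le C\sqrt{\lambda\omega/N}$.

The variable $W$ is the supremum of an empirical process indexed by indicator functions of variance at most $\omega$.
Talagrand's inequality \cite{bousquet} gives
\[
\PP\bigl(W>2\E\,W+C\sqrt{\omega y/N}+Cy/N\bigr)\le\mathrm e^{-y}\qquad(y>0).
\]
Taking a union bound over the types and integrating, we find that
\[
\E(\omega-\wh\omega_{s,N})_+\le C\Bigl(\sqrt{\frac{\omega\Lambda}{N}}+\frac\Lambda N\Bigr)\le C_s\sqrt{\frac{\log K}{N}},
\]
because $\omega\le1/K$ and $N\ge K^2\log K$.
\end{proof}

\section{Additional proofs: lower bounds}\label{AppB}
We use the method of two fuzzy hypotheses \cite[Section 2.7.4]{tsybakov}.
Suppose that two priors on $\cP$ give laws of the sample at total variation distance at most $\tau$.
Suppose also that $T\le t$ under one prior and $T\ge t+\Delta$ under the other, except with probabilities $p_0$ and $p_1$, respectively.
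Then
\begin{equation}\label{fuzzy}
R_N(T;\cP)\ge\frac\Delta4(1-\tau-p_0-p_1).
\end{equation}
By {\em bumps} we mean triangular PDFs supported on pairwise disjoint intervals.
The following lemma allows us to keep the weights equal.

\begin{lemma}\label{lem:regular}
Let $\lambda=\lambda_s(K)$.
For some integer $L$ with $\lambda/30\le L\le\lambda/2$, there is a $(K,s)$-word of length $2L$ in which each symbol occurs at most $18L/K$ times.
\end{lemma}

\begin{proof}
If $K\le3$, take a longest $(K,s)$-word, deleting its last letter if the length is odd.
If $K\ge4$, put $K'=\lfloor K/2\rfloor$ and $\lambda'=\lambda_s(K')$.
Restrict a longest $(K,s)$-word to $K'$ randomly chosen symbols, and merge equal adjacent letters.
Each originally adjacent pair survives with probability $K'(K'-1)/(K(K-1))\ge1/10$.
Hence $\lambda'\ge\lambda/10$.

Now take a longest $(K',s)$-word and put $d=\lceil\lambda'/K'\rceil$.
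Group the successive occurrences of each symbol into runs of $d$, the last run possibly being shorter, and give each run its own symbol.
This uses at most $K'+\lambda'/d\le K$ symbols.
Two runs of the same symbol form no alternation of length three, so the result is a $(K,s)$-word.
Keep its first $2L$ letters, where $L=\lfloor\lambda'/2\rfloor\ge\lambda'/3$.
Since $K'\ge K/3$, we have $d\le2\lambda'/K'\le18L/K$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rho}]
Take the word $j_1\cdots j_{2L}$ of Lemma~\ref{lem:regular}, and append each missing symbol once.
The result is still a $(K,s)$-word.
Give each of its positions two private bumps, arranged on $\R$ in the order of the positions.
For $i\le L$, also place a shared bump $\phi_i$ between the bumps of positions $2i-1$ and $2i$.
Let $\phi_i^-$ and $\phi_i^+$ be the first private bumps of these two positions.

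Put $w=1/(36L)$, and let $0<\delta\le1$ and $\theta\in[-1,1]^L$.
Starting from zero, for each $i\le L$, add
\begin{align*}
&w\bigl[(1-\delta\theta_i)\phi_i^-+(1+\delta\theta_i)\phi_i\bigr]\quad\text{to }g_{j_{2i-1}},\\
&w\bigl[(1-\delta\theta_i)\phi_i+(1+\delta\theta_i)\phi_i^+\bigr]\quad\text{to }g_{j_{2i}}.
\end{align*}
Each label has now received a mass that does not depend on $\theta$ and is at most $2w\cdot18L/K=1/K$.
Raise it to $1/K$ by adding a multiple of the second private bump of one of its positions.
Call the resulting distribution $P_\theta$.

On each bump, $g_j-g_l$ has constant sign.
It can be positive only if the bump belongs to, or is shared by, a position carrying $j$, and negative only if the same holds for $l$.
Thus $s+1$ sign changes would give an alternation of length $s+2$ in the word.
Hence $P_\theta\in\cP^=_{K,s}$, and
\begin{equation}\label{rhotheta}
\rho(P_\theta)=\frac1{36}\Bigl(1-\frac\delta L\sum_{i=1}^L|\theta_i|\Bigr).
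\end{equation}
An observation falls in the {\em $i$th group}, formed by $\phi_i^-,\phi_i,\phi_i^+$, with probability $4w$ for every $\theta$.
Given this event, its likelihood ratio with respect to $\theta=0$ is $1+\delta\theta_i\zeta$, where $\zeta=\pm1$ is a function of the observation that is symmetric under $\theta=0$.
Outside the groups, $P_\theta$ does not depend on $\theta$.

Suppose first that $L$ exceeds a large absolute constant $L_0$, and put $q=\lceil4\log L\rceil$.
By \cite{lepski,cai}, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $q$ and with
\[
\int|y|\,d\nu_1(y)-\int|y|\,d\nu_0(y)\ge c/q .
\]
Take the priors $\nu_0^{\otimes L}$ and $\nu_1^{\otimes L}$ for $\theta$, and put $\delta^2=qL/(2N)$.
We have $\delta\le1$ because $N\ge\lambda\log\lambda$.

Condition on the group memberships of the observations, whose law is the same under both priors.
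The groups are then independent.
If a group has $k$ observations, the difference between its two mixture likelihood ratios is
\[
\sum_{S\subset[k],\ \#S>q}\delta^{\#S}\Bigl(\int y^{\#S}\,d(\nu_1-\nu_0)(y)\Bigr)\prod_{u\in S}\zeta_u .
\]
The products are orthonormal under $\theta=0$.
Hence the squared total variation distance for this group is at most $\sum_{l>q}\binom kl\delta^{2l}$.
Now $\E\binom kl\le(4wN)^l/l!$ and $4wN\delta^2=q/18$.
Summing over the groups and using Jensen's inequality, we obtain
\[
\tau\le L\Bigl(\sum_{l>q}\frac{(q/18)^l}{l!}\Bigr)^{1/2}\le L\mathrm e^{-q/2}\le\frac1L .
\]
By \eqref{rhotheta}, the two prior means of $\rho$ differ by at least $c\delta/q$, while its prior standard deviations are at most $\delta/\sqrt L$.
If $L_0$ is large enough, Chebyshev's inequality and \eqref{fuzzy} yield
\[
R_N(\rho;\cP^=_{K,s})\ge\frac{c\delta}{q}\ge c\sqrt{\frac{\lambda}{N\log\lambda}} .
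\]

If $L\le L_0$, then $\lambda$ is bounded.
Compare $\theta=(0,\ldots,0)$ with $\theta=(1,\ldots,1)$, taking $\delta=N^{-1/2}$.
The $\chi^2$ divergence for one observation is $1/(9N)$, so $\tau\le1/2$.
The values of $\rho$ differ by $\delta/36$, and \eqref{fuzzy} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:omega}]
It suffices to treat $s=1$.
All weights below are $1/K$.
Suppose first that $K$ exceeds a large absolute constant $K_0$.
Take $B=2\lfloor K/8\rfloor$ bumps $\phi_1,\ldots,\phi_B$, and put
\[
f^{(u)}=\frac{\phi_1+\cdots+\phi_B-\delta\phi_u}{B-\delta}\quad(u\in[B]),\qquad
\delta^2=\min\Bigl\{\frac14,\frac{BK\log K}{16N}\Bigr\}.
\]
Any two of these PDFs cross at most once, and their $\chi^2$ divergence is at most $4\delta^2/B$.
If $f_j=f^{(u_j)}$ for $j\in[K]$, then
\[
K\omega=\frac{B-\delta\,\#\{u_1,\ldots,u_K\}}{B-\delta}.
\]

Under the first prior, let the $u_j$ be independent and uniform on $[B]$.
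Under the second, choose a uniformly random subset $T\subset[B]$ of size $B/2$, and let the $u_j$ be independent and uniform on $T$.
Under the first prior, the expected fraction of unused indices is at most $\mathrm e^{-K/B}\le\mathrm e^{-4}$.
Hence at least $3B/4$ indices are used with probability at least $0.9$.
Under the second prior, at most $B/2$ are used.
We can therefore take $\Delta=\delta/(4K)\ge c\,r_{K,N}$ and $p_0+p_1\le0.1$ in \eqref{fuzzy}.
It remains to show that $\tau\le1/2$.

Condition on $Y_1,\ldots,Y_N$, whose law is the same under both priors, and let $n_j$ be the number of observations with label $j$.
Let $Q_{j,u}$ be the $n_j$-fold product of $f^{(u)}$.
Let $Q_j$ and $Q_{j,T}$ be its averages over $u\in[B]$ and over $u\in T$, respectively.
The matrix with entries $\int Q_{j,u}Q_{j,u'}/Q_j$ is invariant under permutations of $[B]$, and each of its rows has average one.
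If its diagonal entries are $1+d_j$, then $d_j\ge0$ and the other entries are $1-d_j/(B-1)$.
It follows that
\[
\int\frac{Q_{j,T}Q_{j,T'}}{Q_j}=1+\frac{d_j}{B-1}\Bigl(\frac{4\,\#(T\cap T')}{B}-1\Bigr).
\]
Put $D=\sum_jd_j/(B-1)$, and let $T'$ be an independent copy of $T$.
The conditional $\chi^2$ divergence between the two laws of the sample satisfies
\begin{equation}\label{chi}
1+\chi^2=\E\prod_j\int\frac{Q_{j,T}Q_{j,T'}}{Q_j}
\le\E\exp\Bigl[D\Bigl(\frac{4\,\#(T\cap T')}{B}-1\Bigr)\Bigr]\le\mathrm e^{D^2/B}.
\end{equation}
The last step is Hoeffding's bound for sampling without replacement \cite{hoeffding}.

By the convexity of $y\mapsto1/y$,
\[
1+d_j\le\frac1B\sum_{u'}\int\frac{Q_{j,u}^2}{Q_{j,u'}}\le\Bigl(1+\frac{4\delta^2}{B}\Bigr)^{n_j}.
\]
Since $n_j$ is binomial with parameters $N$ and $1/K$, we get $\E\,d_j\le\exp(4\delta^2N/(BK))\le K^{1/4}$.
Thus $D\le K^{3/8}$ except with probability $CK^{-1/8}$.
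By \eqref{chi}, $\tau\le CK^{-1/8}$, which is at most $1/2$ if $K_0$ is large enough.

If $K\le K_0$, let every $f_j$ equal $(\phi_1+\phi_2)/2$.
Compare this with the distribution in which $f_1$ is replaced by $[(1+\delta)\phi_1+(1-\delta)\phi_2]/2$, where $\delta=N^{-1/2}$.
The $\chi^2$ divergence for one observation is $1/(KN)$, so $\tau\le1/2$.
The values of $\omega$ differ by $\delta/(2K)\ge c\,r_{K,N}$, and \eqref{fuzzy} applies again.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ass} Agarwal, P. K., Sharir, M. and Shor, P. (1989). Sharp upper and lower bounds on the length of general Davenport--Schinzel sequences. {\em J. Combin. Theory Ser. A} {\bf 52} 228--274.
\bibitem{anthony} Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. {\em Discrete Appl. Math.} {\bf 47} 207--217.
\bibitem{antos} Antos, A., Devroye, L. and Gy\"orfi, L. (1999). Lower bounds for Bayes error estimation. {\em IEEE Trans. Pattern Anal. Mach. Intell.} {\bf 21} 643--645.
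\bibitem{bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\em C. R. Math. Acad. Sci. Paris} {\bf 334} 495--500.
\bibitem{cai} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Ann. Statist.} {\bf 39} 1012--1041.
\bibitem{ds} Davenport, H. and Schinzel, A. (1965). A combinatorial problem connected with differential equations. {\em Amer. J. Math.} {\bf 87} 684--694.
\bibitem{nelson} Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. In {\em Proc. 51st IEEE FOCS} 11--20.
\bibitem{dkn} Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2017). Near-optimal closeness testing of discrete histogram distributions. arXiv:1703.01913.
\bibitem{hart} Hart, S. and Sharir, M. (1986). Nonlinearity of Davenport--Schinzel sequences and of generalized path compression schemes. {\em Combinatorica} {\bf 6} 151--177.
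\bibitem{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc.} {\bf 58} 13--30.
\bibitem{jiao} Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. {\em IEEE Trans. Inform. Theory} {\bf 64} 6672--6706.
\bibitem{johno} Johno, H. and Nakamoto, K. (2021). Decision tree-based estimation of the overlap of two probability distributions. arXiv:2103.02922.
\bibitem{lepski} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields} {\bf 113} 221--253.
\bibitem{noshad} Noshad, M., Xu, L. and Hero, A. (2019). Learning to benchmark: Determining best achievable misclassification error from training data. arXiv:1909.07192.
\bibitem{pettie} Pettie, S. (2015). Sharp bounds on Davenport--Schinzel sequences of every order. {\em J. ACM} {\bf 62} Art. 36.
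\bibitem{schmid} Schmid, F. and Schmidt, A. (2006). Nonparametric estimation of the coefficient of overlapping---theory and empirical application. {\em Comput. Statist. Data Anal.} {\bf 50} 1583--1596.
\bibitem{tsybakov} Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer, New York.
\bibitem{valiant} Valiant, G. and Valiant, P. (2011). The power of linear estimators. In {\em Proc. 52nd IEEE FOCS} 403--412.
\bibitem{yudin} Yudin, V. A. (1976). The multidimensional Jackson theorem. {\em Math. Notes} {\bf 20} 801--804.
\bibitem{zhang} Zhang, Z., In\'acio, V. and Wade, S. (2026). The generalized underlap coefficient with an application in clustering. arXiv:2602.19473.
\end{thebibliography}

\end{document}
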